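# THE EXTRAGRADIENT ALGORITHM ON POLYHEDRA IN HILBERT SPACE: STRONG CONVERGENCE AND A LINEAR COUNTEREXAMPLE

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We study the extragradient algorithm, with or without Mann averaging, for solvable monotone variational inequalities with finitely many linear constraints in a real Hilbert space. The step sizes stay away from $0$ and from the reciprocal of the Lipschitz constant, and the averaging weights stay away from $1$. Strong convergence can fail even for a compact skew-adjoint linear operator on a half-space. It holds on every polyhedron if the operator is the sum of the gradient of a continuous convex polynomial and two bounded monotone linear operators, one angle-bounded and one with closed range. For a bounded monotone normal operator, strong convergence on all polyhedra is equivalent to strong convergence on all half-spaces. Both hold exactly when the spectrum near zero lies in a sector $|\zeta|\le K\operatorname{Re}\zeta$.

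2020 *Mathematics Subject Classification.* 47J25, 47H05, 65K15.

*Key words and phrases.* Variational inequalities, extragradient algorithm, strong convergence, polyhedra, angle-bounded operators.

## 1. INTRODUCTION

Throughout, $\mathcal H$ is a real Hilbert space, $C\subset\mathcal H$ is nonempty, closed and convex, and $Pr_C$ is the projection onto $C$. For a monotone map $G:\mathcal H\to\mathcal H$, the problem $VI(G,C)$ is:

$$\text{Find } x^*\in C \text{ such that } \langle G(x^*),x-x^*\rangle\ge0\quad\forall x\in C.$$

Its solution set is written $\operatorname{Sol}(G,C)$. We call $C$ a *polyhedron* if it is defined by finitely many continuous linear inequalities. Gradients of convex functions then give linearly constrained convex programs, and skew-adjoint linear operators cover bilinear saddle point problems.

Korpelevich's extragradient algorithm [14] converges weakly for this problem (see [15]). To solve bilevel variational inequalities, Anh [1] combined it with Mann averaging and an inner loop meant to approximate the projection onto $\operatorname{Sol}(G,C)$. The last statement of that paper, [1, Corollary 3.9], drops the inner loop and still asserts strong convergence for every monotone Lipschitz operator.

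Related methods are known to converge only weakly. Güler [11] showed this for the proximal point method and Hundal [12] for alternating projections (see also [3]). Recent counterexamples concern the Douglas–Rachford algorithm [8], FISTA [9] and Cesàro means [4]. They rest on specially constructed convex functions or nonpolyhedral sets.

In the other direction, strong convergence follows from symmetry about a solution, as in the theorems on even functions and odd maps [2, 7] and their extensions [10]. A single inequality that is active at the solution destroys this symmetry. The simplest constrained problems therefore fall between the two lines of work, and we have not found the following question in the literature.

*Is the assertion of [1, Corollary 3.9] true when $G$ is linear and $C$ is a polyhedron? If not, for which operators does it hold on every polyhedron?*

We use the following conditions.

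- $(A_1)$ $G$ is continuous and monotone, and $\operatorname{Sol}(G,C)\ne\emptyset$.
- $(A_2)$ $G=T+B$, where $T$ is Lipschitz on bounded sets and two-sided angle-bounded (Definition 2.1), and $B$ is a bounded monotone linear operator with closed range.
- $(A_3)$ $G=A$ is a bounded monotone linear operator whose complexification satisfies
$$\liminf_{\omega\downarrow0}\ \frac1\omega\,\inf_{\|z\|=1}\|Az-i\omega z\|=0 .$$

Condition $(A_2)$ covers gradients of continuous convex polynomials, including ill-posed least squares. Condition $(A_3)$ holds for every bounded skew-adjoint operator whose range is not closed.

For parameters satisfying (2.1) below, we prove three results.

1. Under $(A_1)$ and $(A_2)$, the algorithm converges strongly on every polyhedron (Theorem 3.3).
2. Under $(A_3)$, there is a half-space on which it fails to converge strongly from some starting points (Theorem 4.3). Example 4.4 is explicit and disproves [1, Corollary 3.9].
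3. Every bounded monotone normal operator satisfies exactly one of $(A_2)$ and $(A_3)$, and its spectrum near zero decides which (Corollary 4.5).

We do not claim that the two conditions exhaust the nonnormal operators.

The convergence proof tests the iteration against a late iterate, an idea of Bruck [7]. Symmetry of the feasible set is replaced by a combinatorial inequality, Lemma 3.2, whose conclusion resembles the estimates for products of projections in [13]. In the counterexample, the iterates follow a chain of quarter circles as in [12], and we compare them with a continuous trajectory as in [11]. What is new is that one linear operator and one inequality produce this motion.

## 2. PRELIMINARIES

**Definition 2.1.** A map $T:\mathcal H\to\mathcal H$ is *two-sided angle-bounded* if there is $M>0$ such that, for all $x,u,v\in\mathcal H$,

$$|\langle T(u)-T(x),v-x\rangle|\le M\big(\langle T(u)-T(x),u-x\rangle+\langle T(v)-T(x),v-x\rangle\big).$$

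Such a map is monotone, as the choice $v=x$ shows. The class contains the constant maps and is closed under sums. For linear maps, the definition is the usual angle-boundedness (see [6]).

We need two standard facts.

- $(F_1)$ If $A$ is bounded, linear and monotone and $\langle Ax,x\rangle=0$, then $A^*x=-Ax$, because $A+A^*$ is positive semidefinite. In particular, $\ker A=\ker A^*=(\operatorname{ran}A)^\perp$.
- $(F_2)$ (Hoffman's lemma, [5, Theorem 2.200].) Let $\Lambda$ be a bounded linear map with closed range between Hilbert spaces, and let $P$ be a polyhedron. If $\Sigma=\{x\in P\mid\Lambda x=y\}$ is nonempty, then there is $\gamma>0$ with $\operatorname{dist}(x,\Sigma)\le\gamma\|\Lambda x-y\|$ for all $x\in P$.

**Lemma 2.2.** *The following maps are two-sided angle-bounded and Lipschitz on bounded sets:*

(i) *the gradient of a continuous convex polynomial $f:\mathcal H\to\mathbb R$;*

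(ii) *a bounded normal operator $A$ whose spectrum lies in $\{|\zeta|\le K\operatorname{Re}\zeta\}$ for some $K>0$.*

*Proof.* The Lipschitz property is clear.

(i) Fix $x$ and put $\varphi(u)=f(x+u)-f(x)-\langle\nabla f(x),u\rangle\ge0$. Convexity gives

$$\langle\nabla\varphi(u),\pm v\rangle\le\langle\nabla\varphi(u),u\rangle+\varphi(\pm v),\qquad \varphi(v)\le\langle\nabla\varphi(v),v\rangle .$$

The polynomial $t\mapsto\varphi(tv)$ takes values in $[0,\varphi(v)]$ on $[0,1]$. By equivalence of norms on polynomials of bounded degree, $\varphi(-v)\le M\varphi(v)$, where $M\ge1$ depends only on the degree of $f$. The required inequality follows.

(ii) By the spectral theorem,

$$|\langle Au,v\rangle|\le\langle|A|u,u\rangle^{1/2}\langle|A|v,v\rangle^{1/2}\le\tfrac K2\big(\langle Au,u\rangle+\langle Av,v\rangle\big).\qquad\square$$

**Algorithm 2.3.** *Initialization.* Choose $x^0\in C$. Let $L>0$ be a Lipschitz constant of $G$ on the closed ball with center $\hat x$ and radius $2\|x^0-\hat x\|$, for some $\hat x\in\operatorname{Sol}(G,C)$. For affine $G$ we always take a global Lipschitz constant. Choose sequences satisfying

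$$0<\inf_k\lambda_k\le\sup_k\lambda_k<\frac1L,\qquad \alpha_k\ge0,\qquad\sup_k\alpha_k<1. \tag{2.1}$$

*Step 1.* Compute $y^k=Pr_C(x^k-\lambda_kG(x^k))$ and $z^k=Pr_C(x^k-\lambda_kG(y^k))$.

*Step 2.* Set $x^{k+1}=\alpha_kx^k+(1-\alpha_k)z^k$ and repeat with $k+1$.

**Remark 2.4.** The choice $\alpha_k=0$ gives Korpelevich's method. The choice $\alpha_k=1/(k+2)$ meets the hypotheses of [1, Corollary 3.9], with the map $S$ appearing there equal to the identity.

## 3. CONVERGENCE RESULTS

We write

$$h_k=(1-\alpha_k)\lambda_k,\qquad r_k^2=\|x^k-y^k\|^2+\|y^k-z^k\|^2,\qquad c=\inf_k(1-\alpha_k)(1-\lambda_kL).$$

By (2.1), $c>0$, and $\{h_k\}$ is bounded above and away from zero. The first lemma is standard (compare [1, Lemma 3.2] and [15]).

**Lemma 3.1.** *Suppose that $(A_1)$ holds. Then, for every $w\in C$,*

$$\|x^{k+1}-w\|^2\le\|x^k-w\|^2-c\,r_k^2-2h_k\langle G(y^k),y^k-w\rangle. \tag{3.1}$$

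*Moreover, $r_k\to0$, and $\{x^k\},\{y^k\},\{z^k\}$ converge weakly to the same solution.*

*Proof.* The projection inequality for $z^k$ gives

$$\|z^k-w\|^2\le\|x^k-w\|^2-r_k^2+2\langle x^k-\lambda_kG(y^k)-y^k,z^k-y^k\rangle-2\lambda_k\langle G(y^k),y^k-w\rangle .$$

By the projection inequality for $y^k$, the third term is at most $2\lambda_k\|G(x^k)-G(y^k)\|\,\|z^k-y^k\|$.

Suppose that $\|x^k-\hat x\|\le\|x^0-\hat x\|$. Since $\hat x=Pr_C(\hat x-\lambda_kG(\hat x))$, we have $\|y^k-\hat x\|\le2\|x^0-\hat x\|$. The third term is then at most $\lambda_kLr_k^2$, and convexity of the squared norm gives (3.1). When $w$ is a solution, $\langle G(y^k),y^k-w\rangle\ge0$. Hence $\|x^{k+1}-\hat x\|\le\|x^k-\hat x\|$, and (3.1) holds for all $k$ by induction.

It follows that $\sum r_k^2<\infty$ and $x^{k+1}-x^k\to0$. By (3.1) and monotonicity, $\limsup_k\langle G(w),y^k-w\rangle\le0$ for all $w\in C$. By Minty's lemma, every weak cluster point is a solution. Opial's lemma completes the proof. $\square$

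The next lemma bounds the squared distance between the ends of a chain by the sum of the costs of its steps. The constant does not depend on the number of steps.

**Lemma 3.2.** *For each integer $m\ge0$ there is a constant $K_m$ with the following property. Let $X_0,\dots,X_n$ be points of a metric space with distance $\rho$. Let $U_i,V_i\in\mathbb R^m_+$ and $\varepsilon_i\ge0$ for $1\le i\le n$, and put*

$$U(s,t)=\sum_{s<i\le t}U_i,\qquad\varepsilon(s,t)=\sum_{s<i\le t}\varepsilon_i .$$

*Suppose that*

$$\rho(X_{i-1},X_i)^2\le\varepsilon_i\quad(1\le i\le n), \tag{3.2}$$

$$\big|\rho(X_s,X_t)^2-\langle U(s,t),V_t\rangle\big|\le\varepsilon(s,t)\quad(0\le s<t\le n). \tag{3.3}$$

*Then $\rho(X_0,X_n)^2\le K_m\,\varepsilon(0,n)$.*

*Proof.* We use induction on $m$, starting from $K_0=1$. Let $m\ge1$, and denote coordinates by superscripts. After shortening the chain, we may assume that $R=\rho(X_0,X_n)$ is the largest of the distances $\rho(X_0,X_t)$. We may also assume that $R^2>16\,\varepsilon(0,n)$.

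Let $r$ be the last index with $\rho(X_0,X_r)\le R/2$. Then $\rho(X_r,X_n)\ge R/2$. By (3.3),

$$R^2/8\le\langle U(0,t),V_t\rangle\le2R^2\qquad(r<t\le n).$$

Give each such $t$ a *color* $l\in\{1,\dots,m\}$ for which $U^l(0,t)V^l_t\ge R^2/(8m)$. If $t$ has color $l$ and $t'\ge t$, then

$$U^l(0,t)V^l_{t'}\le U^l(0,t')V^l_{t'}\le2R^2\le16m\,U^l(0,t)V^l_t .$$

Since $U^l(0,t)>0$, we obtain

$$V^l_{t'}\le16m\,V^l_t. \tag{3.4}$$

We claim that for $0\le k\le m$ there is $\beta_k\ge1$, depending only on $k$ and $m$, such that

$$\rho(X_s,X_t)^2\le\beta_k\,\varepsilon(s,t) \tag{3.5}$$

whenever $r\le s<t\le n$ and the indices strictly between $s$ and $t$ carry at most $k$ colors. If $t=s+1$, this follows from (3.2). In particular, we can take $\beta_0=1$.

Now let $k\ge1$ and $t>s+1$. Choose a color $l$ that occurs strictly between $s$ and $t$, and let $t_0<\dots<t_p$ be all its occurrences there. The claim for $k-1$ applies to the pairs $(s,t_0)$, $(t_{j-1},t_j)$ and $(t_p,t)$. By (3.3) and nonnegativity,

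$$U^l(t_{j-1},t_j)V^l_{t_j}\le(\beta_{k-1}+1)\,\varepsilon(t_{j-1},t_j).$$

Summing over $j$ and using (3.4), we get

$$U^l(t_i,t_q)V^l_{t_q}\le16m(\beta_{k-1}+1)\,\varepsilon(t_i,t_q)\qquad(0\le i<q\le p).$$

So along the chain $X_{t_0},\dots,X_{t_p}$, coordinate $l$ can be absorbed into the error term. Precisely, put $\beta=16m(\beta_{k-1}+1)+1$ and delete coordinate $l$ from the vectors $U(t_{j-1},t_j)$ and $V_{t_j}$. With the costs $\beta\,\varepsilon(t_{j-1},t_j)$, this chain satisfies (3.2) and (3.3) in dimension $m-1$. Therefore

$$\rho(X_{t_0},X_{t_p})^2\le K_{m-1}\beta\,\varepsilon(t_0,t_p).$$

The triangle and Cauchy–Schwarz inequalities now give (3.5) with $\beta_k=2\beta_{k-1}+K_{m-1}\beta$.

Finally, (3.5) with $(s,t,k)=(r,n,m)$ gives $R^2\le4\beta_m\,\varepsilon(0,n)$. Thus $K_m=\max\{16,4\beta_m\}$ works. $\square$

**Theorem 3.3.** *Suppose that $C$ is a polyhedron and that $(A_1)$ and $(A_2)$ hold. Then the sequences $\{x^k\},\{y^k\},\{z^k\}$ generated by Algorithm 2.3 converge strongly to a point of $\operatorname{Sol}(G,C)$.*

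*Proof.* Translate the weak limit of Lemma 3.1 to the origin. We may then write

$$G(x)=T(x)+Bx+b,\qquad T(0)=0,\qquad\langle b,x\rangle\ge0\quad\forall x\in C .$$

Below, $\Gamma$ denotes positive constants independent of the indices.

*Step 1. Summable quantities.* Put $d_k=\langle G(y^k),y^k\rangle+r_k^2$. By (3.1) with $w=0$, the sequence $\{\|x^k\|\}$ is nonincreasing and $\sum d_k<\infty$. Each of $\langle T(y^k),y^k\rangle$, $\langle By^k,y^k\rangle$ and $\langle b,y^k\rangle$ lies in $[0,d_k]$.

Apply Definition 2.1 with $x=0$, $u=y^k$ and $v=tT(y^k)$, where $0<t\le1$. Since $T$ is Lipschitz on bounded sets,

$$t\|T(y^k)\|^2\le Md_k+\Gamma t^2\|T(y^k)\|^2,$$

with $\Gamma$ independent of $t$. A small fixed $t$ gives

$$\|T(y^k)\|^2\le\Gamma d_k. \tag{3.6}$$

*Step 2. Test points.* Write $C=\{x\mid\langle e_l,x\rangle\ge\gamma_l,\ 1\le l\le m\}$, where $\gamma_l\le0$. Put $J=\{l\mid\gamma_l=0\}$ and $E\nu=\sum_{l\in J}\nu_le_l$ for $\nu\in\mathbb R^J$. Then $E^*x\in\mathbb R^J_+$ for all $x\in C$.

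Let $I_k$ be the set of constraints active at $z^k$. Since $z^k\rightharpoonup0$, we have $I_k\subset J$ for large $k$. From now on, all indices are so large that this inclusion holds and $I_k$ is a set that occurs infinitely often. The optimality condition for $z^k$ provides $\nu^k\in\mathbb R^J_+$, supported in $I_k$, such that

$$x^{k+1}-x^k=h_k\big(E\nu^k-G(y^k)\big). \tag{3.7}$$

Together with (3.6), this gives

$$\|Bz^k+b-E\nu^k\|\le\Gamma\sqrt{d_k}.$$

In particular, $E\nu^k\rightharpoonup b$. Finitely generated cones are closed, so $b\in\operatorname{cone}\{e_l\mid l\in I\}$ for every set $I$ that occurs infinitely often. For each such $I$, the system

$$w\in C,\qquad\langle e_l,w\rangle=0\ \ (l\in I),\qquad\mu\in\mathbb R^J_+,\qquad\operatorname{supp}\mu\subset I,\qquad Bw+b=E\mu$$

therefore has a solution with $w=0$.

The map $(w,\mu)\mapsto Bw-E\mu$ has closed range, and there are finitely many sets $I$. Applying $(F_2)$ to $(z^k,\nu^k)$, we obtain a solution $(w^k,\mu^k)$ of the system for $I_k$ with

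$$\|w^k-x^k\|+\|w^k-y^k\|\le\Gamma\sqrt{d_k}. \tag{3.8}$$

We have $\langle Bw^k+b,w^k\rangle=\langle\mu^k,E^*w^k\rangle=0$. Both $\langle Bw^k,w^k\rangle$ and $\langle b,w^k\rangle$ are nonnegative, so both vanish. By $(F_1)$, $B^*w^k=b-E\mu^k$. Hence

$$\langle G(y^i),w^k\rangle=\langle T(y^i),w^k\rangle+\langle b,y^i\rangle-\langle E^*y^i,\mu^k\rangle .$$

By Definition 2.1, (3.6) and (3.8),

$$|\langle T(y^i),w^k\rangle|\le M(d_i+d_k)+\|T(y^i)\|\,\|w^k-y^k\|\le\Gamma(d_i+d_k).$$

Consequently,

$$\big|\langle G(y^i),w^k\rangle+\langle E^*y^i,\mu^k\rangle\big|\le\Gamma(d_i+d_k).$$

Insert this estimate into (3.1), using $\langle E^*y^i,\mu^k\rangle\ge0$, and into (3.7). We get

$$\|x^{i+1}-w^k\|^2\le\|x^i-w^k\|^2+\Gamma(d_i+d_k), \tag{3.9}$$

$$\Big|\langle x^{i+1}-x^i,w^k\rangle-h_i\big(\langle\nu^i,E^*w^k\rangle+\langle E^*y^i,\mu^k\rangle\big)\Big|\le\Gamma(d_i+d_k). \tag{3.10}$$

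*Step 3. A Cauchy subsequence.* Let $D_j=\sum_{2^j\le k<2^{j+1}}d_k$. Choose $k_j\in[2^j,2^{j+1})$ with $d_{k_j}\le2^{-j}D_j$. For large $j$, put

$$X_j=x^{k_j},\qquad U_j=2\sum_{k_{j-1}\le i<k_j}h_i\,(\nu^i,E^*y^i),\qquad V_j=(E^*w^{k_j},\mu^{k_j}).$$

The vectors $U_j$ and $V_j$ belong to $\mathbb R^{2|J|}_+$.

Sum (3.9) over $k_{j-1}\le i<k_j$ with $k=k_{j-1}$. There are fewer than $2^{j+1}$ terms, so (3.8) yields

$$\|X_j-X_{j-1}\|^2\le\Gamma(D_{j-1}+D_j).$$

For $s<t$ we use the identity

$$\|X_t-X_s\|^2=2\langle X_t-X_s,X_t\rangle+\|X_s\|^2-\|X_t\|^2 .$$

By (3.8) and boundedness of the iterates, replacing the second argument of this inner product by $w^{k_t}$ changes it by at most $\Gamma2^{-t/2}$. Summing (3.10) over $k_s\le i<k_t$ with $k=k_t$, we find

$$\big|\,\|X_t-X_s\|^2-\langle U(s,t),V_t\rangle\big|\le\|X_s\|^2-\|X_t\|^2+\Gamma\Big(2^{-t/2}+\sum_{j=s}^tD_j\Big).$$

Thus (3.2) and (3.3) hold with the summable costs

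$$\varepsilon_j=\|X_{j-1}\|^2-\|X_j\|^2+\Gamma\big(D_{j-1}+D_j+2^{-j/2}\big).$$

Lemma 3.2, applied to $X_s,\dots,X_t$, shows that $\{X_j\}$ is a Cauchy sequence. Its limit is the weak limit $0$. Since $\{\|x^k\|\}$ is nonincreasing, $x^k\to0$. Since $r_k\to0$, also $y^k\to0$ and $z^k\to0$. $\square$

Lemma 2.2(i) gives the following special case.

**Corollary 3.4.** *If a continuous convex polynomial $f$ on $\mathcal H$ attains its minimum on a polyhedron $C$, then Algorithm 2.3 with $G=\nabla f$ converges strongly to a minimizer of $f$ on $C$.*

## 4. NONCONVERGENCE RESULTS

In this section $A$ is a bounded monotone linear operator. We first show that the iterates follow any slow quarter turn that nearly solves $\dot w\in-Aw-N_C(w)$, where $N_C$ is the normal cone.

**Lemma 4.1.** *Let $G=A$ and $C=\{x\mid\langle e,x\rangle\ge0\}$, where $e\neq0$. Let $u,v\in C$ have norm at most $2$, and let $\delta,\sigma\in(0,1]$ and $\mu\ge0$ satisfy*

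$$\|Au-\mu e+\sigma v\|\le\delta\sigma,\qquad\|Av-\sigma u\|\le\delta\sigma. \tag{4.1}$$

*Suppose that $\mu=0$ or $\langle e,u\rangle=\langle e,v\rangle=0$. Then for each $k$ there is $k'\ge k$ with*

$$\|x^{k'}-v\|\le\|x^k-u\|+\Gamma(\delta+\sqrt\sigma),$$

*where $\Gamma$ depends only on $c$ and $\bar h=\sup_ih_i$.*

*Proof.* Let $w\in C$ and $g\in Aw+N_C(w)$. Monotonicity gives

$$\langle Ay^i,y^i-w\rangle\ge\langle g,y^i-w\rangle\ge\langle g,x^i-w\rangle-\|g\|r_i .$$

Since $2h_i\|g\|r_i\le cr_i^2+h_i^2\|g\|^2/c$, inequality (3.1) implies

$$\|x^{i+1}-w\|^2\le\|x^i-w-h_ig\|^2+h_i^2\|g\|^2/c. \tag{4.2}$$

For $0\le\theta\le\pi/2$, put

$$w(\theta)=u\cos\theta+v\sin\theta,\qquad g(\theta)=Aw(\theta)-\mu(\cos\theta)\,e .$$

Then $w(\theta)\in C$ and $g(\theta)\in Aw(\theta)+N_C(w(\theta))$. Moreover,

$$\|w'\|,\|w''\|\le3,\qquad\|g+\sigma w'\|\le2\delta\sigma,\qquad\|g\|\le5\sigma .$$

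Set $\theta_k=0$ and $\theta_{i+1}=\theta_i+\sigma h_i$. Let $k'$ be the last index with $\theta_{k'}\le\pi/2$, and put $\rho_i=\|x^i-w(\theta_i)\|$. Apply (4.2) with $w=w(\theta_{i+1})$ and $g=g(\theta_{i+1})$. Taylor's formula gives

$$\rho_{i+1}^2\le\big(\rho_i+2\delta\sigma h_i+2\sigma^2h_i^2\big)^2+25\sigma^2h_i^2/c\qquad(k\le i<k').$$

By induction, with sums over $k\le i<k'$,

$$\rho_{k'}\le\rho_k+\sum\big(2\delta\sigma h_i+2\sigma^2h_i^2\big)+\Big(\frac{25}c\sum\sigma^2h_i^2\Big)^{1/2}.$$

The conclusion follows from $\sum\sigma h_i\le\pi/2$ and $\|w(\theta_{k'})-v\|\le3\sigma\bar h$. $\square$

**Lemma 4.2.** *Suppose that $(A_3)$ holds. Then there are positive numbers $\omega_n\to0$ and weakly null sequences $\{p_n\},\{q_n\}$ in $\mathcal H$ such that*

$$\omega_n^{-1}Ap_n+q_n\to0,\qquad\omega_n^{-1}Aq_n-p_n\to0,\qquad\|p_n\|,\|q_n\|\to1,\qquad\langle p_n,q_n\rangle\to0 .$$

*Proof.* Taking real and imaginary parts in $(A_3)$ gives the first two limits, with $\|p_n\|^2+\|q_n\|^2=2$. The inequality $\omega_n^{-1}\langle Ax,x\rangle\ge0$ for $x=p_n$ and $x=q_n$ gives $\langle p_n,q_n\rangle\to0$. For $x=p_n\pm q_n$ it gives $\|p_n\|^2-\|q_n\|^2\to0$.

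By the first two limits, every weak cluster point of $\{p_n\}$ or $\{q_n\}$ lies in $\ker A\cap\overline{\operatorname{ran}A}$. This intersection is $\{0\}$ by $(F_1)$. $\square$

The construction alternates two motions. First the operator rotates $p_n$ into $q_n$ inside the half-space. Then the point slides along the boundary, whose reaction turns it from $q_n$ into $p_{n+1}$.

**Theorem 4.3.** *Suppose that $(A_3)$ holds. Then there is a half-space $C=\{x\mid\langle e,x\rangle\ge0\}$ with the following property. For every choice of parameters satisfying (2.1), there is a nonempty open set of starting points in $C$ from which Algorithm 2.3 converges weakly but not strongly.*

*Proof.* *Step 1. The half-space.* For $n\ge1$, put $a_n=2^{-n^2}$ and $\kappa_n=a_{n+1}/a_n=2^{-2n-1}$. We select a subsequence of the triples in Lemma 4.2 and denote it again by $(\omega_n,p_n,q_n)$. Write

$$f_n=\omega_n^{-1}Aq_n,\qquad b_n=\omega_n/a_n,\qquad b_0=1 .$$

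Choose the $n$th triple so far along the original sequence that

$$\|\omega_n^{-1}Ap_n+q_n\|,\ \ \|f_n-p_n\|,\ \ \big|\|p_n\|-1\big|,\ \ \big|\|q_n\|-1\big|,\ \ |\langle p_n,q_n\rangle|\ \le\ a_{n+2}, \tag{4.3}$$

$$b_n/b_{n-1}\le a_{n+2},\qquad|\langle f_j,p_n\rangle|,\ \ |\langle f_j,q_n\rangle|,\ \ |\langle f_n,q_j\rangle|\ \le\ a_{n+2}\quad(j<n). \tag{4.4}$$

Define

$$e=\sum_{j\ge1}a_jf_j,\qquad u_n=\sum_{j=1}^n\frac{b_n}{b_j}\,q_j,\qquad\sigma_n=\kappa_n\omega_n=b_na_{n+1}.$$

The constants in $O(\cdot)$ below are absolute. Expanding the series for $e$ and using (4.3) and (4.4), we find

$$\langle e,p_n\rangle=a_n\big(1+O(\kappa_n)\big),\qquad\langle e,q_n\rangle=O(a_{n+2}). \tag{4.5}$$

In particular, $e\ne0$, and $p_n$ is interior to $C$ for large $n$. By (4.4), $u_n-q_n=O(a_{n+2})$ and $\omega_{n+1}/\sigma_n=b_{n+1}/b_n\le a_{n+3}$. Hence

$$u_n-q_n=O(\kappa_n),\quad\langle e,u_n\rangle=O(a_{n+2}),\quad\omega_{n+1}=O(\kappa_n\sigma_n),\quad\sigma_n\le\omega_n\le a_n. \tag{4.6}$$

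The rest of the proof uses (4.4) only through (4.5) and (4.6). Let $n$ be large.

*Step 2. The free turn.* Take

$$u=p_n,\qquad v=q_n-\frac{\langle e,q_n\rangle}{\langle e,p_n\rangle}\,p_n=q_n+O(\kappa_n).$$

Both points lie in $C$. By (4.3), they satisfy (4.1) with $\mu=0$, $\sigma=\omega_n$ and $\delta=O(\kappa_n)$.

*Step 3. The turn along the boundary.* Take

$$u=u_n-\frac{\langle e,u_n\rangle}{\langle e,p_{n+1}\rangle}\,p_{n+1},\qquad v=p_{n+1}-s_np_n,\qquad s_n=\frac{\langle e,p_{n+1}\rangle}{\langle e,p_n\rangle}.$$

Both points are orthogonal to $e$. By (4.5) and (4.6),

$$s_n=\kappa_n\big(1+O(\kappa_n)\big),\qquad u=q_n+O(\kappa_n),\qquad v=p_{n+1}+O(\kappa_n).$$

We also have $Ap_{n+1}=O(\kappa_n\sigma_n)$, and the exact identity $Au_n=b_n\sum_{j\le n}a_jf_j$. Therefore

$$Au-b_ne=-b_n\sum_{j>n}a_jf_j+O(\kappa_n\sigma_n)=-\sigma_nv+O(\kappa_n\sigma_n),$$

$$Av=s_n\omega_nq_n+O(\kappa_n\sigma_n)=\sigma_nu+O(\kappa_n\sigma_n).$$

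So (4.1) holds with $\mu=b_n$, $\sigma=\sigma_n$ and $\delta=O(\kappa_n)$.

*Step 4. Conclusion.* Apply Lemma 4.1 to the two turns in succession. For every $k$ there is $k'\ge k$ with

$$\|x^{k'}-p_{n+1}\|\le\|x^k-p_n\|+\Gamma(\kappa_n+\sqrt{a_n}),$$

where $\Gamma$ depends only on $c$ and $\bar h$. Choose $N$ so large that the preceding steps apply for all $n\ge N$ and

$$\Gamma\sum_{n\ge N}(\kappa_n+\sqrt{a_n})\le\tfrac18 .$$

If $x^0\in C$ and $\|x^0-p_N\|\le1/8$, there are indices $k_N\le k_{N+1}\le\cdots$ with $\|x^{k_n}-p_n\|\le1/4$ for all $n\ge N$.

A strong cluster point of $\{x^{k_n}\}$ would have norm at least $3/4$, because $\|p_n\|\to1$. It would also have norm at most $1/4$, because $p_n\rightharpoonup0$. Hence $\{x^k\}$ does not converge strongly. It converges weakly by Lemma 3.1, since $0\in\operatorname{Sol}(A,C)$. $\square$

**Example 4.4.** Let $\{p_n,q_n\mid n\ge1\}$ be an orthonormal basis of $\mathcal H$, and set

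$$Ap_n=-4^{-n^2}q_n,\qquad Aq_n=4^{-n^2}p_n,\qquad C=\Big\{x\ \Big|\ \sum_n2^{-n^2}\langle x,p_n\rangle\ge0\Big\}.$$

The operator $A$ is compact and skew-adjoint. In the notation of the last proof,

$$f_n=p_n,\qquad b_n=a_n,\qquad\langle e,q_n\rangle=\langle e,u_n\rangle=0,\qquad\omega_{n+1}=\kappa_n\sigma_n,$$

and $u_n-q_n=O(a_n/a_{n-1})=O(\kappa_n)$. Thus (4.3), (4.5) and (4.6) hold, and Steps 2–4 apply.

Any solution satisfies $Ax=\mu e$ for some $\mu\ge0$. Then $\langle x,q_n\rangle=\mu2^{n^2}$, which forces $\mu=0$ and $x=0$. So, for any parameters satisfying (2.1) and all large $N$, the iterates from $x^0=p_N$ converge weakly to the unique solution $0$. Their norms are nonincreasing, and Step 4 shows that $\|x^k\|\ge3/4$ for all $k$. By Remark 2.4, this disproves [1, Corollary 3.9].

The two theorems together settle the question for normal operators.

**Corollary 4.5.** *For a bounded monotone normal operator $A$, the following are equivalent.*

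(i) *For every polyhedron $C$ and every $G(x)=Ax+b$ with $\operatorname{Sol}(G,C)\neq\emptyset$, Algorithm 2.3 converges strongly for all starting points and all parameters satisfying (2.1).*

(ii) *For some parameters satisfying (2.1), Algorithm 2.3 with $G=A$ converges strongly on every half-space $\{x\mid\langle e,x\rangle\ge0\}$ from every starting point.*

(iii) *There are $r,K>0$ such that $|\zeta|\le K\operatorname{Re}\zeta$ for every point $\zeta$ of the spectrum of $A$ with $|\zeta|<r$.*

*For skew-adjoint $A$, these statements hold if and only if $A$ has closed range.*

*Proof.* Clearly (i) implies (ii).

Suppose that (iii) fails. The spectrum lies in the closed right half-plane and is invariant under conjugation. It therefore contains points $\xi_n+i\omega_n\to0$ with $\omega_n>0$ and $\xi_n/\omega_n\to0$. Spectral points of a normal operator are approximate eigenvalues, so $(A_3)$ holds. By Theorem 4.3, (ii) fails.

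Suppose that (iii) holds. Let $P$ be the spectral projection of $A^*A$ for $[0,r^2)$, which commutes with $A$. By Lemma 2.2(ii), $T(x)=APx+b$ is two-sided angle-bounded. The operator $B=A(I-P)$ is monotone. It has closed range, because it is bounded below on $\operatorname{ran}(I-P)$ and vanishes on $\operatorname{ran}P$. Theorem 3.3 gives (i).

If $A$ is skew-adjoint, its spectrum is imaginary. Then (iii) says that $0$ is not an accumulation point of the spectrum, which is equivalent to closedness of the range. $\square$

We can also fix the polyhedron and vary the operator.

**Corollary 4.6.** *Let $C$ be a nonempty polyhedron in an infinite-dimensional Hilbert space. Algorithm 2.3 converges strongly for all affine $G$ satisfying $(A_1)$, all starting points and all parameters satisfying (2.1) if and only if $C$ is an affine subspace.*

*Proof.* Suppose that $C$ is not an affine subspace. Translate a relative interior point of one of its facets to the origin. The span $V$ of $C$ is closed and of finite codimension, and $C$ coincides near $0$ with a half-space $C'$ of $V$. Embed Example 4.4 isometrically in $V$ so that $e$ is an inner normal of $C'$, and extend $A$ by zero. The iteration on $C'$ is bounded and positively homogeneous in $x^0$. From a small positive multiple of $p_N$, it therefore agrees with the iteration on $C$, and it does not converge strongly.

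The converse is the usual argument for linear iterations. Translate a solution to the origin, so that $C$ is a closed subspace. Let $A_C=Pr_C\,A|_C$, where $A$ is the linear part of $G$. Then $x^k=\pi_k(A_C)x^0$ for polynomials with $\pi_k(0)=1$. By Lemma 3.1, $\|\pi_k(A_C)\|\le1$ and

$$\pi_k(A_C)A_Cx^0=A_Cx^k=(x^k-y^k)/\lambda_k\to0\qquad\forall x^0\in C .$$

Hence $\pi_k(A_C)\to0$ strongly on $\overline{\operatorname{ran}A_C}$. On the orthogonal complement in $C$, which is $\ker A_C$ by $(F_1)$, each $\pi_k(A_C)$ is the identity. $\square$

**Remark 4.7.** Theorems 3.3 and 4.3 also hold for the proximal point method $x^{k+1}=Pr_C(x^k-\lambda_kG(x^{k+1}))$ with $0<\inf_k\lambda_k\le\sup_k\lambda_k<\infty$. With $y^k=z^k=x^{k+1}$, $h_k=\lambda_k$ and $c=1$, this method satisfies (3.1) and (3.7), and both proofs apply unchanged.
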